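\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{A Short Proof of the Output Discrepancy Theorem in Hierarchical Control of Input-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical control, a controller designed for a simple model is transferred to a complex plant through an interface. Niu, Girard and Scarciotti proved that, for input-affine systems with a Lipschitz output, a stabilisability Lyapunov function and a solution of two invariance equations yield a simulation function, provided that a boundedness condition holds. This function then bounds the output error. We give a shorter, self-contained proof of both steps under the same hypotheses. The dissipation inequality is taken to be non-strict, as it must be. The first step keeps the original estimates but reduces the calculation to one vector identity. The second replaces a nonlinear comparison lemma by the integration of a constant, and gives the decay function explicitly. Examples show that none of the equations and inequalities used in the first step can be omitted.
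\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{ccurate} models of robots, vehicles and power converters are often too large or too nonlinear for the direct synthesis of controllers. Approximate simulation-based hierarchical control (ASHC), due to Girard and Pappas~\cite{GP}, moves the synthesis from the given \emph{concrete system} to a simpler \emph{abstract system}. An \emph{interface} converts abstract inputs into concrete ones, and a Lyapunov-like \emph{simulation function} certifies that the two outputs stay close. The linear construction of~\cite{GP} has been followed by results on networks~\cite{RZ,ZA}, stochastic hybrid systems~\cite{ZRM}, relaxed geometric conditions~\cite{SAZ}, more general simulation relations~\cite{HLAZZ}, and design from noisy data~\cite{SSJL}.

For nonlinear systems, a general construction was obtained by Niu, Girard and Scarciotti~\cite{NGS}. Their main theorem~\cite[Theorem~4]{NGS} builds a simulation function by composing the stabilisability Lyapunov function of Tabuada~\cite{Tab} with the solution of an invariance equation. Its proof, the only one known to us, expands and regroups the derivative of this composition. However, the guarantee on the outputs~\cite[Theorem~2]{NGS} needs a further tool, namely the comparison lemma~\cite[Lemma~3.6]{ZRM}. That lemma extends~\cite[Lemma~4.4]{LSW}, where the decay function comes from solving a scalar differential equation by separation of variables.

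In this paper, we prove the main theorem and the guarantee on the outputs using only the chain rule and the fundamental theorem of calculus. The hypotheses are those of~\cite{NGS}: input-affine dynamics, a stabilisability Lyapunov function, a Lipschitz output, the invariance equations, and the boundedness condition~\textbf{(B)}. Like the proof in~\cite{NGS}, ours gives a non-strict dissipation inequality. The strict sign printed in the definition there cannot hold, see Remark~\ref{rmk:strict}.

The contribution consists of two simplifications. First, we split the velocity of the states before applying the gradient of the Lyapunov function, so that the derivative never has to be expanded. This shortens a proof that was already elementary, but it is not a new mechanism: the construction and the estimates belong to~\cite{NGS}, and separating a nominal motion from a perturbation is standard~\cite[Chapter~9]{Kha}. Second, we remove the comparison lemma altogether. If the simulation function is large at time $t$, then it has been decreasing since the initial time, so its decay rate can be frozen at time $t$. This combines the sublevel-set argument of Sontag and Wang~\cite{SW}, also used in~\cite{ZRM}, with the monotonicity argument familiar from $1/t$ estimates for gradient flows.

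Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:form} states the design requirements and derives the output bound. Section~\ref{sec:sol} proves the main theorem and, for completeness, treats the second requirement of~\cite{NGS}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:concl} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm of a signal, and $\dagger$ for the pseudoinverse. The class $\K$ consists of the continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at zero, and $\K_\infty$ of the unbounded ones among them. A continuous $\beta$ is in $\mathcal{KL}$ if $\beta(\cdot,\tau)\in\K$ for each $\tau\ge0$ and $\beta(r,\cdot)$ decreases strictly to zero for each $r>0$. A mapping on a non-open set is called (continuously) differentiable if it is given with such an extension to an open neighbourhood.

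\section{Preliminaries}\label{sec:prelim}
This section describes the two systems and the Lyapunov function from which the construction starts.

\subsection{Nonlinear Control Systems}
The concrete and abstract systems are, respectively,
\begin{align*}
\Sigma:&\quad \dot x=f(x,u)=\bar f(x)+g(x)u, & y&=h(x),\\
\Sigma':&\quad \dot\xi=\phi(\xi,v)=\bar\phi(\xi)+\delta(\xi)v, & \psi&=\kappa(\xi),
\end{align*}
where $x\in\R^n$, $u\in\mathbf U\subseteq\R^{n_u}$, $\xi\in\R^{\hat n}$, $v\in\R^{n_v}$, and $y,\psi\in\R^{n_y}$. Signals are written in bold. Solutions are locally absolutely continuous and satisfy the equations almost everywhere.

\subsection{Notion of Stabilisability}
Let a feedback $k:\R^n\times\R^n\times\mathbf U\to\mathbf U$ steer one copy of $\Sigma$, with state $x$, towards another, with state $z$ and input $u$. The pair $(z,x)$ then has velocity
\begin{equation*}
F(z,x,u):=\begin{bmatrix}f(z,u)\\ f(x,k(x,z,u))\end{bmatrix}.
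\end{equation*}

\begin{define}
A continuously differentiable $V:\R^n\times\R^n\to\R_{\ge0}$ is a \emph{stabilisability Lyapunov function} for $\Sigma$ with feedback $k$ if there are $\underline\alpha,\bar\alpha,\alpha\in\K_\infty$ such that
\begin{subequations}\label{eq:V}
\begin{gather}
\underline\alpha(\|z-x\|)\le V(z,x)\le\bar\alpha(\|z-x\|),\label{eq:Va}\\
\nabla V(z,x)^\top F(z,x,u)\le-\alpha(\|z-x\|)\label{eq:Vb}
\end{gather}
\end{subequations}
for all $z,x\in\R^n$ and $u\in\mathbf U$.
\end{define}

These are the inequalities in the Lyapunov criterion for asymptotic stabilisability~\cite[Proposition~2.7]{Tab}. We do not use that result, because $V$ and $k$ are already part of the data of~\cite[Theorem~4]{NGS}.

\section{ASHC Problem: Formulation}\label{sec:form}
We now recall the two requirements posed in~\cite{NGS} and prove that the first one bounds the output error.

\subsection{Requirement 1: Bounded Output Discrepancy}
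\begin{define}[Simulation Function]\label{def:sim}
Let $\mathbf V\subseteq\R^{\hat n}$. A continuously differentiable $W:\mathbf V\times\R^n\to\R_{\ge0}$ is a \emph{local simulation function} of $\Sigma'$ to $\Sigma$, with \emph{local interface} $u_w:\mathbf V\times\R^n\times\R^{n_v}\to\mathbf U$, if there are $\alpha_h,\eta\in\K_\infty$ and $\gamma\in\K$ such that, for all $(\xi,x,v)$,
\begin{subequations}\label{eq:W}
\begin{gather}
W\ge\alpha_h(\|\kappa(\xi)-h(x)\|),\label{eq:Wa}\\
\dot W:=\nabla W^\top\begin{bmatrix}\phi(\xi,v)\\ f(x,u_w)\end{bmatrix}\le-\eta(W)+\gamma(\|v\|).\label{eq:Wb}
\end{gather}
\end{subequations}
\end{define}

For $r,\tau\ge0$, let $\beta(r,\tau)$ be the unique $b\ge0$ with
\begin{equation}\label{eq:beta}
b+\tau\eta(b)=r.
\end{equation}
This is one implicit Euler step of length $\tau$ for $\dot b=-\eta(b)$.

\begin{thm}\label{thm:bound}
Let $W$ and $u_w$ be as in Definition~\ref{def:sim}, and let $0<\theta\le1$. Let $(\bm\xi,\mathbf x)$ be any solution on $[t_0,t]$ of $\Sigma'$ and $\Sigma$, with $\mathbf v$ bounded, $\mathbf u=u_w(\bm\xi,\mathbf x,\mathbf v)$, and $\bm\xi$ staying in $\mathbf V$. Set $w:=W(\bm\xi,\mathbf x)$ and $c:=\gamma(\|\mathbf v\|_\infty)$. Then $\|\bm\psi(t)-\mathbf y(t)\|\le\alpha_h^{-1}(w(t))$ and
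\begin{equation}\label{eq:bound}
w(t)\le\max\bigl\{\beta\bigl(w(t_0),(1-\theta)(t-t_0)\bigr),\ \eta^{-1}(c/\theta)\bigr\}.
\end{equation}
Moreover, $\beta\in\mathcal{KL}$.
\end{thm}
\begin{proof}
The first claim is~\eqref{eq:Wa}. By~\eqref{eq:Wb}, the absolutely continuous function $w$ satisfies $\dot w\le c-\eta(w)$ almost everywhere. Assume $\theta\eta(w(t))>c$, since otherwise~\eqref{eq:bound} is immediate.

Then $\eta(w)>c$ on all of $[t_0,t]$. If not, $w$ would decrease after the last time $s$ with $\eta(w(s))\le c$, which would give $\eta(w(t))\le c$. Hence $w$ decreases on $[t_0,t]$, and almost everywhere on this interval
\[
\dot w\le c-\eta(w(t))\le-(1-\theta)\eta(w(t)).
\]
The right side is constant. Integration gives
\[
w(t)+(1-\theta)(t-t_0)\,\eta(w(t))\le w(t_0),
\]
and~\eqref{eq:bound} follows from~\eqref{eq:beta}.

Finally, $\beta(\cdot,\tau)$ is the inverse of a $\K_\infty$ function. For $r>0$, the root of~\eqref{eq:beta} is positive, so it decreases strictly with $\tau$, and it is at most $\eta^{-1}(r/\tau)\to0$. It is continuous in $(r,\tau)$ because it lies in $[0,r]$ and every limit of roots is the unique root of the limiting equation.
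\end{proof}

For $\theta=1/2$, bounding the maximum by a sum gives
\begin{align*}
\|\bm\psi(t)-\mathbf y(t)\|\le{}&\alpha_h^{-1}\bigl(\beta(w(t_0),(t-t_0)/2)\bigr)\\
&+\alpha_h^{-1}\bigl(\eta^{-1}(2\gamma(\|\mathbf v\|_\infty))\bigr).
\end{align*}
This is~\cite[Theorem~2]{NGS}, with time counted from $t_0$.

\begin{remark}
If $\eta(b)=\lambda b$, then $\beta(r,\tau)=r/(1+\lambda\tau)$ decays only algebraically. Applying~\eqref{eq:bound} on $N$ equal subintervals replaces it by $r(1+\lambda\tau/N)^{-N}$, which tends to the usual $re^{-\lambda\tau}$.
\end{remark}

\subsection{Requirement 2: $m$-Relation}
The second requirement is meant to let $\Sigma'$ reproduce the outputs of $\Sigma$ in a set $\mathbf Y\subseteq\R^{n_y}$. Write $\mathbf X_y:=h^{-1}(\mathbf Y)$.

\begin{define}
Given a differentiable $m:\mathbf X_y\to\R^{\hat n}$, the systems are \emph{$m$-related} on $\mathbf Y$ if $\kappa\circ m=h$ on $\mathbf X_y$ and, for each $x\in\mathbf X_y$ and $u\in\mathbf U$, some $v$ satisfies
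\begin{equation}\label{eq:m}
\frac{\partial m}{\partial x}f(x,u)=\phi(m(x),v).
\end{equation}
\end{define}

\begin{problem}[Nonlinear ASHC]\label{prob}
Given $\Sigma$ and $\mathbf Y$, find $\Sigma'$ such that the systems are $m$-related on $\mathbf Y$ and admit a local simulation function and interface on a set $\mathbf V$ with $\kappa(\mathbf V)\supseteq\mathbf Y$.
\end{problem}

\section{ASHC Problem: A Short Solution}\label{sec:sol}
We first prove the main theorem and then add the second requirement.

\subsection{Bounded Output Discrepancy}
\begin{asmp}\label{as:h}
There is $L_h>0$ with $\|h(z)-h(x)\|\le L_h\|z-x\|$ for all $z,x\in\R^n$.
\end{asmp}

The next result is~\cite[Theorem~4]{NGS}. We spell out two conventions left implicit there: $p$ is continuously differentiable, and the interface takes its values in $\mathbf U$.

\begin{thm}\label{thm:main}
Let $\Sigma$ satisfy Assumption~\ref{as:h} and have a stabilisability Lyapunov function $V$ with feedback $k$. Let $\mathbf V\subseteq\R^{\hat n}$. Suppose that a continuously differentiable $p:\mathbf V\to\R^n$ and a mapping $l:\mathbf V\to\mathbf U$ satisfy
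\begin{subequations}\label{eq:inv}
\begin{align}
\frac{\partial p}{\partial\xi}\bar\phi(\xi)&=f(p(\xi),l(\xi)),\label{eq:inva}\\
\kappa(\xi)&=h(p(\xi))\label{eq:invb}
\end{align}
\end{subequations}
on $\mathbf V$. Let $u^*=u^*(\xi,x,v)$ be such that
\begin{equation}\label{eq:uw}
u_w:=k(x,p(\xi),l(\xi))+u^*
\end{equation}
lies in $\mathbf U$ and the following condition holds.
\begin{itemize}
\item[\textbf{(B)}] There are $\alpha^*\in\K_\infty$ and $\gamma\in\K$ with $\alpha_d:=\alpha-\alpha^*\in\K_\infty$ such that, on $\mathbf V\times\R^n\times\R^{n_v}$,
\begin{gather*}
\bigl|\nabla V(p(\xi),x)^\top d\bigr|\le\alpha^*(\|p(\xi)-x\|)+\gamma(\|v\|),\\
\text{where}\quad d:=\begin{bmatrix}\frac{\partial p}{\partial\xi}\delta(\xi)v\\ g(x)u^*\end{bmatrix}.
\end{gather*}
\end{itemize}
Then $W(\xi,x):=V(p(\xi),x)$ is a local simulation function of $\Sigma'$ to $\Sigma$ with local interface $u_w$. Specifically, \eqref{eq:W} holds with $\alpha_h(s)=\underline\alpha(s/L_h)$, $\eta=\alpha_d\circ\bar\alpha^{-1}$, and the $\gamma$ of~\textbf{(B)}.
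\end{thm}
\begin{proof}
Put $z=p(\xi)$ and $r=\|z-x\|$. By~\eqref{eq:inva} and~\eqref{eq:uw}, the velocity of $(z,x)$ is
\begin{equation}\label{eq:key}
\begin{bmatrix}\frac{\partial p}{\partial\xi}\phi(\xi,v)\\ f(x,u_w)\end{bmatrix}=F(z,x,l(\xi))+d.
\end{equation}
Multiply by $\nabla V(z,x)^\top$. The chain rule, \eqref{eq:Vb} and~\textbf{(B)} give $\dot W\le-\alpha_d(r)+\gamma(\|v\|)$. This implies~\eqref{eq:Wb}, as $r\ge\bar\alpha^{-1}(W)$ by~\eqref{eq:Va}. Also $W\ge\underline\alpha(r)$, and $r\ge\|\kappa(\xi)-h(x)\|/L_h$ by~\eqref{eq:invb} and Assumption~\ref{as:h}. This is~\eqref{eq:Wa}.
\end{proof}

The functions $\alpha_h$, $\eta$ and $\gamma$ coincide with those of~\cite{NGS}. Identity~\eqref{eq:key} replaces the six-step expansion and estimation of $\dot W$ made there. Theorems~\ref{thm:bound} and~\ref{thm:main} together lead from the hypotheses to the output bound with no auxiliary result.

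\begin{remark}\label{rmk:strict}
In~\cite[Definition~3]{NGS}, inequality~\eqref{eq:Wb} is printed with a strict sign. This cannot hold at $x=p(\xi)$, $v=0$: there $V$ attains its minimum value zero, so $\nabla V=0$ and both sides vanish. At every other point $W>0$ or $v\ne0$, and replacing $(\eta,\gamma)$ by $(\eta/2,2\gamma)$ makes~\eqref{eq:Wb} strict. Theorem~\ref{thm:main} thus also gives the strict inequality wherever it is possible.
\end{remark}

\begin{remark}
The affine structure serves only to write down $d$. For arbitrary $f$ and $\phi$, set $\bar\phi=\phi(\cdot,0)$ and
\[
d=\begin{bmatrix}\frac{\partial p}{\partial\xi}\bigl(\phi(\xi,v)-\phi(\xi,0)\bigr)\\ f(x,u_w)-f(x,k(x,p(\xi),l(\xi)))\end{bmatrix}.
\]
With this $d$ in~\textbf{(B)}, the theorem and its proof are unchanged. This covers the extension noted in~\cite[Remark~4]{NGS}.
\end{remark}

\subsection{$m$-Relation}
In~\cite[Lemma~1 and Theorem~5]{NGS}, equation~\eqref{eq:m} is split into drift and input parts, which are solved separately by a pseudoinverse. Under the same rank condition, it can be solved as it stands.

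\begin{prop}\label{prop:m}
Let $m:\mathbf X_y\to\R^{\hat n}$ be differentiable. Suppose that $\kappa(m(x))=h(x)$ and that $\delta(m(x))$ has full row rank for all $x\in\mathbf X_y$. Then the systems are $m$-related on $\mathbf Y$.
\end{prop}
\begin{proof}
Since $\delta\delta^\dagger$ is the identity at $m(x)$, the input $v=\delta(m(x))^\dagger\bigl(\frac{\partial m}{\partial x}f(x,u)-\bar\phi(m(x))\bigr)$ solves~\eqref{eq:m}.
\end{proof}

\subsection{Achieving Both Requirements}
\begin{corol}
Under the hypotheses of Theorem~\ref{thm:main}, let $\delta$ have full row rank on $\mathbf V$ and let $\mathbf Y\subseteq h(\R^n)$. If a differentiable $m:\mathbf X_y\to\mathbf V$ satisfies
\begin{equation}\label{eq:hpm}
h\circ p\circ m=h\quad\text{on }\mathbf X_y,
\end{equation}
then $\Sigma'$ solves Problem~\ref{prob}.
\end{corol}
\begin{proof}
By~\eqref{eq:invb}, $\kappa\circ m=h$. Hence Proposition~\ref{prop:m} applies, and $\mathbf Y=h(\mathbf X_y)\subseteq\kappa(\mathbf V)$. Theorem~\ref{thm:main} supplies $W$ and $u_w$.
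\end{proof}

The two conditions of~\cite[Theorem~6]{NGS} imply~\eqref{eq:hpm}. Indeed, they provide for each $x\in\mathbf X_y$ a point $x'$ with $p(m(x'))=x'$, $m(x')=m(x)$ and $h(x')=h(x)$, so that $h(p(m(x)))=h(x')=h(x)$.

\section{Illustrative Examples}\label{sec:ex}
We evaluate the bound in a simple case and then test the hypotheses of Theorem~\ref{thm:main}.

\subsection{Simulation Function and Error Bound}
Let $\Sigma$ be $\dot x=u$, $y=x_1$, with $\mathbf U=\R^n$, and let $\Sigma'$ be $\dot\xi=v$, $\psi=\xi$, with $\mathbf V=\R$. Writing $r=\|z-x\|$, take $V=r^2/2$ and $k=u+r^2(z-x)$, so that $\alpha(r)=r^4$. Equations~\eqref{eq:inv} hold with $p(\xi)=[\xi,0,\dots,0]^\top$ and $l=0$. For $u^*=0$, condition~\textbf{(B)} follows from Young's inequality $r|v|\le\frac14r^4+\frac34|v|^{4/3}$. Therefore
\[
\alpha_h(s)=\frac{s^2}{2},\quad \eta(s)=3s^2,\quad \beta(s,\tau)=\frac{2s}{1+\sqrt{1+12\tau s}}.
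\]
Letting $t\to\infty$ and then $\theta\to1$ in~\eqref{eq:bound} yields
\[
\limsup_{t\to\infty}|\bm\psi(t)-\mathbf y(t)|\le\|\mathbf v\|_\infty^{1/3}.
\]
Equality holds for $\mathbf v\equiv a^3$ and the solution $\mathbf x=p(\bm\xi-a)$, for any $a\in\R$.

\subsection{Role of the Hypotheses}
Now take $\dot x=u$ with $n=\hat n=1$ and $\mathbf U=\mathbf V=\R$. Let $h$, $\kappa$ and $p$ be the identity, and let $\bar\phi$, $\delta$, $l$ and $u^*$ vanish. With $e=z-x$, put $V=e^2$ and $k=u+e$. The hypotheses of Theorem~\ref{thm:main} hold with $\alpha(r)=2r^2$ and $\alpha^*(r)=\gamma(r)=r^2$. Each change below violates only the hypothesis named, and makes the conclusion false for every choice of $\alpha_h$, $\eta$ and $\gamma$. Throughout, $v=0$.
\begin{enumerate}
\item \emph{Lower bound in~\eqref{eq:Va}.} Take $V=e^2/(1+e^2)$ and $k=u+e(1+e^2)^2$. Then~\eqref{eq:Wa} fails as $e\to\infty$.
\item \emph{Upper bound in~\eqref{eq:Va}.} Take $V=1+e^2$. Then~\eqref{eq:Wb} fails at $e=0$.
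\item \emph{Inequality~\eqref{eq:Vb}.} Take $k=u$. Then $\dot W=0$, and~\eqref{eq:Wb} fails at $e=1$.
\item \emph{Assumption~\ref{as:h}.} Take $h(s)=\kappa(s)=s^3$. Then~\eqref{eq:Wa} fails for $e=1$ as $x\to\infty$.
\item \emph{Equation~\eqref{eq:inva}.} Take $\bar\phi=1$. Then $\dot W=2e-2e^2$, and~\eqref{eq:Wb} fails at $e=1/2$.
\item \emph{Equation~\eqref{eq:invb}.} Take $\kappa(\xi)=\xi+1$. Then~\eqref{eq:Wa} fails at $e=0$.
\item \emph{Condition}~\textbf{(B)}. Take $u^*=-1$. Again $\dot W=2e-2e^2$, and~\eqref{eq:Wb} fails at $e=1/2$.
\end{enumerate}
Any proof of Theorem~\ref{thm:main} must therefore draw on all seven conditions. The proof in Section~\ref{sec:sol} uses each of them once.

\section{Conclusion}\label{sec:concl}
Under the hypotheses of~\cite{NGS}, and with the necessary non-strict sign in the dissipation inequality, we have derived the simulation function from a single identity between velocities (Theorem~\ref{thm:main}). We have obtained the output bound, with an explicit decay function, by integrating a constant (Theorem~\ref{thm:bound}). The first argument condenses the original one, while the second removes the comparison lemma on which the guarantee previously depended.

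\begin{thebibliography}{12}
\bibitem{GP} A.~Girard and G.~J. Pappas, ``Hierarchical control system design using approximate simulation,'' \emph{Automatica}, vol.~45, no.~2, pp. 566--571, 2009.

\bibitem{RZ} M.~Rungger and M.~Zamani, ``Compositional construction of approximate abstractions of interconnected control systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~1, pp. 116--127, 2018.

\bibitem{ZA} M.~Zamani and M.~Arcak, ``Compositional abstraction for networks of control systems: A dissipativity approach,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, pp. 1003--1015, 2018.

\bibitem{ZRM} M.~Zamani, M.~Rungger, and P.~Mohajerin Esfahani, ``Approximations of stochastic hybrid systems: A compositional approach,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~6, pp. 2838--2853, 2017.

\bibitem{SAZ} S.~W. Smith, M.~Arcak, and M.~Zamani, ``Approximate abstractions of control systems with an application to aggregation,'' \emph{Automatica}, vol. 119, p. 109065, 2020.

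\bibitem{HLAZZ} Z.~Huang, S.~Li, M.~Arcak, M.~Zamani, and B.~Zhong, ``Hierarchical control for continuous-time systems via general approximate alternating simulation relations,'' arXiv:2604.28108, 2026.

\bibitem{SSJL} B.~Samari, H.~Sandberg, K.~H. Johansson, and A.~Lavaei, ``From noisy data to hierarchical control: A model-order-reduction framework,'' arXiv:2603.25057, 2026.

\bibitem{NGS} Z.~Niu, A.~Girard, and G.~Scarciotti, ``Approximate simulation-based hierarchical control of nonlinear systems,'' arXiv:2604.20509, 2026.

\bibitem{Tab} P.~Tabuada, ``An approximate simulation approach to symbolic control,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~6, pp. 1406--1418, 2008.

\bibitem{LSW} Y.~Lin, E.~D. Sontag, and Y.~Wang, ``A smooth converse Lyapunov theorem for robust stability,'' \emph{SIAM J. Control Optim.}, vol.~34, no.~1, pp. 124--160, 1996.

\bibitem{Kha} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

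\bibitem{SW} E.~D. Sontag and Y.~Wang, ``On characterizations of the input-to-state stability property,'' \emph{Syst. Control Lett.}, vol.~24, no.~5, pp. 351--359, 1995.
\end{thebibliography}
\end{document}
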